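# Minimax Rates for Treatment Effects in Nonlinear Factor Panels with Random-Walk Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Han and Yu (2025) model a causal panel by nonlinear factor loadings plus nonlinear covariate effects, and estimate a unit's static treatment effect by imputing its untreated outcomes. Their proof treats the latent factors as independent over time. We determine what is possible when the $K$ factors instead follow a rescaled Gaussian random walk, mapped smoothly into a cube. We assume $T$ periods on each side of adoption, $N$ pervasively informative controls, $P$ uniformly distributed covariates, Hölder smoothness $\beta>1$, and standard Gaussian noise.

No rule that imputes from untreated outcomes alone is then uniformly consistent. The static effect can nevertheless be estimated. Its minimax rate in probability is $r_K(T)+N^{-\beta/P}$, where $r_K(T)$ equals

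$$
T^{-1/2},\qquad \sqrt{\frac{\log T}{T}},\qquad T^{-\frac{2\beta+1}{4\beta+4}},\qquad \frac{T^{-\frac{\beta}{2\beta+2}}}{\sqrt{\log T}},\qquad T^{-\frac{\beta}{2\beta+2}}
$$

for $K=1,2,3,4$ and $K\ge5$, respectively. The lower bound holds even if the factors are observed. Without covariates the term $N^{-\beta/P}$ is absent, and $K+1$ informative controls with unknown loadings suffice.

## 1 Introduction

Factor-based methods for causal panels learn how a treated unit responds to common factors before adoption, and use that response to impute its untreated outcomes afterwards. The CoDEAL method of Zhou, Han and Yu (2025) allows this response to be any smooth function and adds nonparametric covariate effects. They state a convergence rate for the imputed counterfactuals and derive from it a rate for the unit-specific average treatment effect on the treated (ATT).

In that model the factors are meant to carry the temporal dependence, and the applications concern persistent series such as cumulative COVID-19 counts and GDP. The proof, however, uses factors that are independent and identically distributed over time. The distinction matters because a nonlinear loading can be learned only where the factor has been. A persistent factor moves into new territory after adoption, and in two or more dimensions it rarely returns to an earlier position.

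This paper finds how far the guarantees extend to random-walk factors. Under Assumptions 1–3 below, we obtain three results.

- **Imputation fails.** No imputation rule based on untreated outcomes is uniformly consistent, and neither is the ATT estimator built from it (Proposition 1).
- **The static ATT has an exact minimax rate with five regimes.** The upper and lower bounds match, including logarithms. The rate stops deteriorating at five factors, and latent factors cost only a constant relative to observed ones (Theorem 1).
- **The factor path acts as a local randomization.** Where the pre- and post-treatment paths meet, their local shapes are nearly exchangeable. This cancels both smoothing bias and errors-in-variables bias. For $K=3,4$, no guarantee conditional on the factor path can reach the resulting rate (Proposition 2).

**Related Work. (a) Causal panels.** Feng (2020, 2023), Deaner, Hsiang and Zeleneev (2025), and Athey and Imbens (2025) study nonlinear factor models by matching on latent characteristics. Their causal results rest on overlap or sampling conditions that supply comparable untreated observations. Here the treated unit need not resemble any control, and no overlap over time is assumed. Bai, Li and Ouyang (2014), Masini and Medeiros (2021), Shi, Xi and Xie (2025), and Liu and Xu (2026) treat nonstationary panels using linear combinations of controls.

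**(b) Nonstationary regression and random walks.** Karlsen, Myklebust and Tjøstheim (2007) and Chen, Gao and Li (2012) study nonparametric and partially linear regression with observed null recurrent regressors. Dong, Gao and Tjøstheim (2016) handle several integrated regressors through a single index. Our factors are latent, of any fixed dimension, and enter without such structure.

The intersection counts behind the five regimes are classical (Dvoretzky, Erdős and Kakutani, 1950; Erdős and Taylor, 1960; Lawler, 1991). We also borrow Hermite corrections for measurement error (Stefanski, 1989), minimum-norm balancing (Zubizarreta, 2015), Maurey's sampling argument, the variance bound of Kipnis and Varadhan (1986), and the cosine prior used with the van Trees inequality (Gill and Levit, 1995). The versions needed are proved below.

## 2 Methodology

### 2.1 Problem Setup

**Model.** Consider a four-block design with treated unit $0$ and never-treated units $1,\dots,N$. The periods are $t=\pm1,\dots,\pm T$, and treatment is in force when $t>0$. We observe covariates $X_i\in[0,1]^P$ and outcomes

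$$
Y_{it}=\phi_i(F_t)+g_t(X_i)+\tau\,\mathbf 1\{i=0,\ t>0\}+\varepsilon_{it}. \tag{1}
$$

The functions $\phi_i,g_t$ and the static effect $\tau$ are unknown and deterministic. When $P=0$, $g_t$ is a scalar time effect. Put $\eta=N^{-\beta/P}$ for $P\ge1$, and $\eta=0$ for $P=0$.

**Persistent Factors.** Let $B$ be a two-sided standard Brownian motion in $\mathbb R^K$ with $B_0=0$. The latent factors are

$$
F_t=\Psi(B_{t/T}),\qquad \Psi(x)=(\tanh x_1,\dots,\tanh x_K). \tag{2}
$$

The scaling gives the walk a range of order one. The map $\Psi$ keeps the factors bounded and centered, as Zhou et al. require.

### 2.2 Matching at Path Crossings

Let $q=\lceil\beta\rceil-1$. The estimator uses large constants $D,A_0,J,A$, chosen in that order in the Appendix.

**Removing Covariate Effects.** Fix $d=\binom{P+q}{q}$ small disjoint balls in $(0,1)^P$ with the following property: degree-$q$ interpolation at one point from each ball is always uniquely solvable, with uniformly bounded weights for evaluation at the origin. Scale the balls by $A_0N^{-1/P}$ and move the origin to $X_0$, reflecting coordinates to keep the balls in the cube.

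Draw $D+1$ controls from each ball, at random and without replacement. For $l=0,\dots,D$, interpolate the outcomes of the $l$-th draws at $X_0$. This gives a synthetic unit $Y^{(l)}_t=\sum_jv_{lj}Y_{jt}$. If $P=0$, each synthetic unit is one randomly drawn control, and if $N$ is also below a fixed constant we use all controls, with $D=N-1$. Set

$$
V_t=Y_{0t}-Y_t^{(0)},\qquad Z_t=\big(Y_t^{(l)}-Y_t^{(0)}\big)_{l=1}^D .
$$

The noise in $Z_t$ is Gaussian with known covariance. For $\xi$ with that law, define

$$
H(z)=\big(\mathbb E(z+\mathrm i\xi)^\gamma\big)_{|\gamma|\le q}.
$$

These Hermite polynomials satisfy $\mathbb EH(u+\xi)=(u^\gamma)_{|\gamma|\le q}$.

**Comparing Blocks of Periods.** Define

$$
h_0=\max\{T^{-\frac1{2\beta+2}},\eta^{1/\beta}\},\quad m=J\lceil Th_0^2/J\rceil,\quad h=\sqrt{m/T},\quad \delta=h^\beta,\quad L=\lfloor T/m\rfloor .
$$

On each side of adoption, form $L$ consecutive blocks of $m$ periods, and split each block into $J$ equal sub-blocks. Number blocks and sub-blocks outward from the adoption date. Let $\bar Z$ be the block average of $Z_t$, and let $\bar V_k,\bar H_k$ be the averages of $V_t,H(Z_t)$ over sub-block $k$. Primes mark the pre-treatment side. Group the block indices into windows

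$$
\mathcal I_j=\{a:4^j/2<a\le4^j\},\qquad 0\le j\le j_*=\lfloor\log_4L\rfloor .
$$

**Algorithm 1.**

1. Consider each post-treatment block $a$ and pre-treatment block $b$ in the same window.
2. Call the pair *matched* if $|\bar Z-\bar Z'|\le Ah$ and there are $w,w'\in\mathbb R^J$, each summing to one, with
$$
|w|^2+|w'|^2\le A^2,\qquad \Big|\sum_kw_k\bar H_k-\sum_kw_k'\bar H_k'\Big|\le A\delta .
$$
3. For a matched pair, take the unique feasible $(w,w')$ of minimum norm, and set $\Delta_{ab}=\sum_kw_k\bar V_k-\sum_kw'_k\bar V'_k$.
4. Return the average $\widehat\tau$ of $\Delta_{ab}$ over matched pairs.

The estimator returns zero if there is no match or a ball contains too few controls. It also returns zero if $T$ is below a fixed constant, or if $P\ge1$ and $N$ is below a fixed constant.

### 2.3 Theoretical Properties

The $C^\beta$ norm is the maximum of the supremum norms of the partial derivatives of order at most $q$ and the $(\beta-q)$-Hölder seminorms of those of order $q$. Fix $\beta>1$, $K\ge1$, $P\ge0$ and $\Lambda\ge2(K+1)$.

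**Assumption 1.** The factors follow (2), the $X_i$ are i.i.d. uniform on $[0,1]^P$, and the $\varepsilon_{it}$ are i.i.d. $N(0,1)$. These three families are independent.

**Assumption 2.** Each $\phi_i$ on $[-1,1]^K$ and each $g_t$ on $[0,1]^P$ has $C^\beta$ norm at most one. Also $|\tau|\le1$.

**Assumption 3 (Pervasiveness).** Write $\phi=(\phi_1,\dots,\phi_N)^\top$. There is an unknown $M\in\mathbb R^{K\times N}$ with $M\mathbf 1=0$ and entries bounded in absolute value by $\Lambda/N$ such that

$$
|M\phi(x)-M\phi(y)|\ge|x-y|\qquad\text{for all }x,y\in[-1,1]^K .
$$

Assumption 3 is a strong-factor form of the pervasiveness condition of Zhou et al., with exact inversion. We impose it on the controls and require a contrast, because a response shared by all units is confounded with $g_t$.

The assumption can hold for every $N\ge K+1$. Divide the controls into $K+1$ nearly equal groups with loadings $0,x_1,\dots,x_K$, and let $M$ take differences of group means. We call these the *reference loadings*.

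Let $\Theta$ be the set of parameters satisfying Assumptions 2 and 3. The following results hold under Assumption 1 for all $N\ge K+1$ and $T\ge2$. Constants do not depend on $N$ or $T$.

**Proposition 1.** *Let $\widehat Y_{0t}(0)$, $t>0$, be any functions of the covariates and untreated outcomes, and put $\widehat\tau^{\rm imp}=T^{-1}\sum_{t>0}(Y_{0t}-\widehat Y_{0t}(0))$. For a constant $c>0$,*

$$
\sup_\Theta\mathbb P\Big(\frac1T\sum_{t>0}\big(\widehat Y_{0t}(0)-\phi_0(F_t)-g_t(X_0)\big)^2\ge c\Big)\ge c,
\qquad
\sup_\Theta\mathbb P\big(|\widehat\tau^{\rm imp}-\tau|\ge c\big)\ge c .
$$

Define $r_K(T)$ by the middle column of this table.

| $K$ | $r_K(T)$ | Effective number of crossings |
|---|---|---|
| $1$ | $T^{-1/2}$ | $L$ |
| $2$ | $(\log T/T)^{1/2}$ | $L/\log L$ |
| $3$ | $T^{-(2\beta+1)/(4\beta+4)}$ | $\sqrt L$ |
| $4$ | $T^{-\beta/(2\beta+2)}(\log T)^{-1/2}$ | $\log L$ |
| $\ge5$ | $T^{-\beta/(2\beta+2)}$ | $1$ |

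**Theorem 1.** *(a) There is $c>0$ such that every estimator $\widetilde\tau$, even one that observes $B$, satisfies*

$$
\sup_\Theta\mathbb P\big(|\widetilde\tau-\tau|\ge c\,(r_K(T)+\eta)\big)\ge\tfrac14 .
$$

*(b) For each $\alpha\in(0,1)$, there are tuning constants and a constant $C$, depending only on $\alpha,\beta,K,P,\Lambda$, such that Algorithm 1 satisfies*

$$
\sup_\Theta\mathbb P\big(|\widehat\tau-\tau|>C\,(r_K(T)+\eta)\big)\le\alpha .
$$

To interpret the rate, take $\eta=0$. One matched pair estimates $\tau$ to accuracy $\delta\asymp T^{-\beta/(2\beta+2)}$, and $r_K(T)$ is $\delta$ divided by the square root of the last column. For $K\ge5$, only the blocks near the adoption date contribute. With fewer factors, later crossings improve the rate.

For comparison, the ATT bound stated by Zhou et al. is never of smaller order than $T^{-1/4}+N^{-\beta/(2\beta+P)}$ for general smooth $g_t$, and it requires a growing number of informative units. It concerns a different factor law. Here $r_K(T)=o(T^{-1/4})$ for every $K$, and $N$ may stay fixed when $P=0$.

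One can also condition on the design and bound the worst-case bias, as in Armstrong and Kolesár (2021). For three or four factors, this necessarily gives a slower rate than $r_K(T)$.

**Proposition 2.** *Let $r^{\rm c}_3=T^{-\beta/(2\beta+1)}$ and $r_4^{\rm c}=(T\log T)^{-\beta/(2\beta+2)}$. For $K\in\{3,4\}$ there is $c>0$ such that, with probability at least $3/4$ over $B$,*

$$
\inf_{\widetilde\tau}\sup_\Theta\mathbb P\big(|\widetilde\tau-\tau|\ge c\,r_K^{\rm c}\mid B\big)\ge\tfrac14 .
$$

**Remark 1 (Static Effects).** Zhou et al. observe that their imputation step does not use the static-effect assumption. With persistent factors, some restriction on the effect is necessary. If it may be an arbitrary smooth function of $F_t$, no estimator of its post-treatment average is uniformly consistent; see Appendix A.4.

## 3 Discussion of Limitations and Extensions

Under random-walk factors, imputing the counterfactual path and estimating a static effect are different problems. The first requires the loading along the whole post-treatment path. The second requires comparisons only where the two paths meet.

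The results concern one treated unit and a fixed adoption date. The upper bound uses known smoothness $\beta>1$, a known noise law and strong pervasiveness. Its constants may grow quickly with $K$, and we make no finite-sample performance claim. Weak factors and adaptive adoption are not covered. Neither are fractional factors, since our cancellation argument uses independent increments.

## Appendix A. Supplementary Results and Proofs

### A.1 Preliminary

Constants $c,C$ may change from line to line. In the upper bound they may depend on $\alpha$, which we take to be at most $1/2$. Define

$$
\mathcal N(L)=\sum_{a,b=1}^L(a+b)^{-K/2}\asymp\sum_{j\ge0:\,4^j\le L}4^{j(2-K/2)},\qquad \Gamma(L)=\sum_{a=1}^La^{-K/2}.
$$

The order of $\mathcal N(L)$ is $L^{2-K/2}$, $\log(2L)$ or $1$ for $K\le3$, $K=4$ or $K\ge5$. The order of $\Gamma(L)$ is $\sqrt L$, $\log(2L)$ or $1$ for $K=1$, $K=2$ or $K\ge3$. Hence $\Gamma\le C\mathcal N$, and

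$$
h^\beta\sqrt{\Gamma(L)/\mathcal N(L)}\asymp r_K(T)\qquad\text{if }h\asymp T^{-\frac1{2\beta+2}},\ L\asymp h^{-2}. \tag{S.1}
$$

Theorem 1(b) is trivial if $r_K(T)+\eta$ is bounded below. For its proof we may therefore assume that $T$ is large, and that $N$ is large if $P\ge1$. Then $L$ is large, $h\asymp h_0$, and $\max\{m^{-1/2},\eta\}\le\delta\le h\le1$.

### A.2 Covariate Adjustment

**Lemma 1.** *For suitable $D$ and $A_0$, the following holds with probability at least $1-\alpha$ over the covariates and draws. Conditionally on these,*

$$
(V_t,Z_t)=\big(\tau\mathbf 1\{t>0\}+f(F_t),\ \psi(F_t)\big)+\mu_t+\xi_t .
$$

*The $\mu_t$ are deterministic with $|\mu_t|\le C\eta$. The $\xi_t$ are i.i.d. centered Gaussian, with covariance eigenvalues in $[c,C]$. The functions $f,\psi$ have $C^\beta$ norms at most $C$, and*

$$
|\psi(x)-\psi(y)|\ge c|x-y|. \tag{S.2}
$$

*For every $x_0\in[-1,1]^K$ there is a polynomial $p$ of degree at most $q$, with coefficients bounded by $C$, such that*

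$$
|f(x)-p(\psi(x))|\le C|x-x_0|^\beta\qquad\text{on }[-1,1]^K. \tag{S.3}
$$

*Proof.* The number of controls in each ball is binomial with mean proportional to $A_0^P$. Given $D$, choose $A_0$ so that every ball contains at least $D+1$ controls with probability at least $1-\alpha/3$. Taylor's theorem then gives $|\sum_jv_{lj}g_t(X_j)-g_t(X_0)|\le C\eta$.

The vectors $v_l$ are bounded, sum to one, and have disjoint supports of size at most $d$. Thus $1/d\le|v_l|^2\le C$, which gives the covariance bounds. Put $\chi_l=\sum_jv_{lj}\phi_j$, $f=\phi_0-\chi_0$ and $\psi_l=\chi_l-\chi_0$.

If $P=0$ and all of a bounded number of controls are used, then $M\mathbf 1=0$ makes $M\phi$ a bounded linear image of $\psi$. This proves (S.2) in that case.

Otherwise let $j(l,k)$ be the label of the $l$-th draw from ball $k$. By exchangeability, given the interpolation weights, these labels form a uniform sample without replacement. For large $N$, their law is within $\alpha/3$ in total variation of independent uniform labels. For independent labels, $c_l=N\sum_kM_{\cdot,j(l,k)}$ satisfies

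$$
\mathbb Ec_l=0,\qquad \mathbb E[c_l\chi_l]=M\phi .
$$

Given $\chi_0$, the map $\widetilde\psi=D^{-1}\sum_{l=1}^Dc_l\psi_l$ is therefore an average of independent terms with mean $M\phi$. Since $\beta>1$, their Jacobians are bounded and equicontinuous, uniformly in $D$. Chebyshev's inequality on a fixed finite net shows that, for large $D$,

$$
\sup_x\|\nabla\widetilde\psi(x)-\nabla(M\phi)(x)\|\le\tfrac12
$$

with probability at least $1-\alpha/3$. Then $|\widetilde\psi(x)-\widetilde\psi(y)|\ge|x-y|/2$, and (S.2) follows.

By (S.2), $\nabla\psi(x_0)$ has a bounded left inverse $\Pi$. The map $y(x)=\Pi(\psi(x)-\psi(x_0))$ has linear part $x-x_0$. The degree-$q$ Taylor polynomials of $y(x)^\gamma$, $|\gamma|\le q$, are thus related to the monomials $(x-x_0)^\gamma$ by a bounded unitriangular matrix. Inverting it gives $p$ such that the degree-$q$ Taylor polynomial of $f-p\circ\psi$ at $x_0$ vanishes. This proves (S.3). ∎

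### A.3 Proof of Theorem 1

**Part (a).** Give the controls the reference loadings. We use Lemma 5, which turns a prior on the nuisance functions into a lower bound. It requires a shift $s$ of the prior coefficients whose effect $\Phi s$ on the outcomes imitates the treatment indicator $W$. If the *cost* $|s|^2+|W-\Phi s|^2$ is at most $\mathcal E$ with probability $3/4$, the lower bound is $c\mathcal E^{-1/2}$.

The shift $s=0$ has cost $T$. This gives the bound $r_K(T)$ for $K=1$, and also for bounded $T$.

Let $\kappa$ be the tensor-product cardinal B-spline of degree $q+2$, and let $\kappa_{r,z}(x)=\kappa(x/r-z)$ for integer vectors $z$. These functions are nonnegative, have supports of diameter at most $Cr$, and sum to one over $z$. They satisfy the refinement identity

$$
\kappa_{r,z}=\sum_{z'}\rho_{z'-2z}\,\kappa_{r/2,z'},\qquad \rho\ge0,\qquad\sum_z\rho_{z'-2z}=1,
$$

where $\rho$ is finitely supported.

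*Step 1: Covariates.* For $P\ge1$, take $\ell=cN^{-1/P}$, $\phi_0=0$, and

$$
g_t=\mathbf 1\{t>0\}\,c_0\ell^\beta\sum_z\vartheta_z\kappa_{\ell,z},
$$

summing over splines whose supports meet the cube. For small $c_0$, Assumption 2 holds whenever all $|\vartheta_z|\le1$. Put $s_z=(c_0\ell^\beta)^{-1}$ if $\kappa_{\ell,z}(X_0)>0$, and $s_z=0$ otherwise. For small $c$, no control lies in these supports with probability at least $3/4$. Then $\Phi s=W$ and the cost is at most $C\eta^{-2}$.

*Step 2: A multiscale prior.* Now set $g_t=0$. Choose $R$ so that $\Omega=\{\sup_{|t|\le1}|B_t|\le R\}$ has probability at least $7/8$. In this part $h\le1$ is a free dyadic scale. Use the prior

$$
\phi_0\circ\Psi=\sum_{r}a_r\sum_z\vartheta_{r,z}\kappa_{r,z},\qquad a_r=c_0r^\beta(h/r)^{1/2}.
$$

Here $r\in[h,1]$ is dyadic, and we include the splines whose supports meet the ball of radius $R$. Level $r$ has $C^\beta$ norm at most $Cc_0(h/r)^{1/2}$, and all supports lie in a fixed compact set. Hence Assumption 2 holds for small $c_0$. The prior does not depend on $B$.

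*Step 3: A path-dependent shift.* Work on $\Omega$. Call a spline *shared* if its support contains points $B_{t/T}$ with both signs of $t$. Start from $1=\sum_z\kappa_{1,z}$. Going from coarse to fine scales, refine every shared spline of scale greater than $h$. This produces

$$
1=\sum_{r,z}\lambda_{r,z}\kappa_{r,z},\qquad0\le\lambda_{r,z}\le1 .
$$

Every nonzero term of scale $r<1$ arises from a shared spline of scale $2r$, and the remaining shared terms all have scale $h$.

Keep the terms whose supports contain a post-treatment point and no pre-treatment point, and call their sum $u$. Then $0\le u\le1$, and $u=0$ at all pre-treatment points. Also $u=1$ at every post-treatment point outside the shared supports of scale $h$.

Set $s_{r,z}=\lambda_{r,z}/a_r$ for the kept terms, and zero otherwise. Let $n_r$ count the shared splines of scale $r\le1$, with $n_2=0$. Then

$$
|s|^2\le C\sum_ra_r^{-2}(1+n_{2r}),\qquad
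|W-\Phi s|^2\le\mathcal T:=\#\{t>0:\operatorname{dist}(B_{t/T},B[-1,0])\le Ch\}.
$$

*Step 4: The cost.* Cut each side of time into intervals of length $r^2$. Let $rS_a$ be the starting point of the $a$-th post-treatment piece of path, and let $r\omega_a$ be its maximal displacement from that point. Define $S'_b,\omega'_b$ likewise.

Two pieces can come within $Cr$ only if $|S_a-S'_b|\le C+\omega_a+\omega_b'$. They then share at most $C(1+\omega_a)^K$ splines. The displacements have Gaussian tails and are independent of $(S_a,S'_b)$. Moreover,

$$
\mathbb P(|S_a-S'_b|\le x)\le Cx^K(a+b)^{-K/2}\qquad(x\ge1).
$$

Summing over pairs, we obtain, for $Th^2\ge1$,

$$
\mathbb En_r\le C\mathcal N(r^{-2}),\qquad \mathbb E\mathcal T\le CTh^2\mathcal N(h^{-2}). \tag{S.4}
$$

Since $\sum_ra_r^{-2}\le Ch^{-2\beta}$, we also have $\mathbb E[|s|^2\mathbf 1_\Omega]\le Ch^{-2\beta}\mathcal N(h^{-2})$.

For $K\ge3$, take $h\asymp T^{-1/(2\beta+2)}$. By (S.1), the expected cost on $\Omega$ is at most $Cr_K(T)^{-2}$.

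For $K=2$, take $h\asymp T^{-1/(2\beta+3)}$, so that $\mathbb E[|s|^2\mathbf 1_\Omega]=o(T/\log T)$. On $\Omega$, a point $x=B_{t/T}$ is counted in $\mathcal T$ only if the pre-treatment motion reaches the disc of radius $Ch$ about $x$ before leaving the disc of radius $3R$ about $x$. By optional stopping for $\log|\cdot-x|$, this has conditional probability at most

$$
\frac{\log(3R/|x|)}{\log(3R/(Ch))}.
$$

Now $\mathbb E\log_+(3R/|B_{t/T}|)\le C+\log(T/t)$, and these bounds sum to $O(T)$. Thus $\mathbb E[\mathcal T\mathbf 1_\Omega]\le CT/\log T$.

In both cases, Markov's inequality bounds the cost by $Cr_K(T)^{-2}$ with probability at least $3/4$. Taking the larger of the resulting bound and that of Step 1 proves (a).

**Part (b).** Condition on covariates and draws satisfying Lemma 1, and return to the value of $h$ in Algorithm 1. Define the independent standard Gaussian random walks

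$$
S_a=h^{-1}B_{(a-1)h^2},\qquad S'_b=h^{-1}B_{-(b-1)h^2}.
$$

Choose $R$ so that $\sup_{|t|\le1}|B_t|\le R$ with probability at least $1-\alpha$. Put

$$
e_{ab}=(\Delta_{ab}-\tau)\,\mathbf 1\{(a,b)\text{ matched},\ h|S_a|\le R,\ h|S'_b|\le R\},\qquad E_j=\sum_{a,b\in\mathcal I_j}e_{ab}.
$$

Lemma 2 gives $\mathbb E|E_0|\le C\delta$. For $j\ge1$, decompose $E_j=E_j^\circ+E_j^\dagger$ as in Lemma 4.

If $K\ne4$, the $L^2$ bounds on $E_j^\circ$ increase or decrease geometrically, and we add them. If $K=4$, we subtract their conditional means, which are $O(\delta2^{-j})$. The remainders are martingale differences with variances $O(\delta^2)$. In either case,

$$
\mathbb E\Big|\sum_{j=0}^{j_*}E_j\Big|\le C\delta\sqrt{\mathcal N(L)\Gamma(L)}+C\eta\,\mathcal N(L).
$$

Lemma 3 supplies at least $c\mathcal N(L)$ matches with probability $1-3\alpha$. By Markov's inequality, outside events of total probability $6\alpha$,

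$$
|\widehat\tau-\tau|\le C\delta\sqrt{\Gamma(L)/\mathcal N(L)}+C\eta .
$$

If $h_0=T^{-1/(2\beta+2)}$, apply (S.1). Otherwise $\delta\asymp\eta$, and $\Gamma\le C\mathcal N$ suffices. Replacing $\alpha$ by $\alpha/6$ proves (b). ∎

### A.4 Proofs of the Propositions

Use the reference loadings and $g_t=0$ throughout.

*Proof of Proposition 1.* Let $\varphi\ge0$ have $C^\beta$ norm at most one, vanish for $x_1\le\tanh1$, and equal $c_0>0$ for $x_1\ge\tanh2$. Compare $\phi_0=0$ with $\phi_0=\varphi$, using $\tau=0$ and the same $B,X,\varepsilon$.

With a fixed positive probability, the first coordinate of $B$ is at most $1$ on $[-1,0]$ and at least $2$ on $[1/2,1]$. On this event the untreated outcomes agree, so the imputations agree. The time averages of the counterfactual means differ by at least $c_0/2$, as do the two values of $\widehat\tau^{\rm imp}$. Both claims follow from the triangle inequality.

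On the same event, loading $\varphi$ with no effect and loading $0$ with effect $\varphi(F_t)$ produce identical data. This proves Remark 1. ∎

*Proof of Proposition 2.* On $\Omega$, the function $u$ of Step 3 has $C^\beta$ norm at most $Ch^{-\beta}$ and support in a fixed compact set. Given $B$, compare

$$
(\tau,\phi_0)=(ch^\beta,0)\quad\text{with}\quad(\tau,\phi_0)=(0,\ ch^\beta u\circ\Psi^{-1}).
$$

Both are admissible for small $c$. The squared distance between their mean vectors is at most $c^2h^{2\beta}\mathcal T$.

Choose $h^\beta\asymp r_K^{\rm c}$. By (S.4), $h^{2\beta}\mathbb E\mathcal T\le C$. For small $c$, the two conditional laws are therefore within $1/2$ in total variation, with probability at least $3/4$ over $B$. Le Cam's two-point inequality gives the claim. ∎

### A.5 Technical Lemmas

Lemmas 2–4 use the setting of part (b). Let $\zeta_a$ consist of the noises $\xi_t$ in post-treatment block $a$ and the rescaled path

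$$
\widetilde B_a(s)=h^{-1}B_{(a-1+s)h^2}-S_a,\qquad0\le s\le1 .
$$

Define $\zeta'_b$ likewise. All the $\zeta_a,\zeta'_b$ are i.i.d., and $e_{ab}$ is a function of $(S_a,\zeta_a,S'_b,\zeta'_b)$.

Let $\mathcal F_j=\sigma(\zeta_a,\zeta'_a:a\le4^j)$. For $j\ge1$ and $a\in\mathcal I_j$, the law of $S_a$ given $\mathcal F_{j-1}$ is Gaussian, with coordinate variance between $4^{j-1}$ and $4^j$.

**Lemma 2 (One Pair).** *For suitable $J$ and $A$, the following hold, with the same statements for primed quantities.*

*(i) We have $|e_{ab}|\le\delta\,\Xi_a\Xi'_b\,e^{-|S_a-S'_b|}$, where $\Xi_a\ge1$ is a function of $(S_a,\zeta_a)$ and $\mathbb E[\Xi_a^2\mid S_a]\le C$.*

*(ii) There is a function $\bar e$, independent of $a,b$, with $\bar e(x,y)=-\bar e(y,x)$ and $|\bar e(x,y)|\le C\delta e^{-|x-y|}$, such that*

$$
\big|\mathbb E[e_{ab}\mid S_a=x,S'_b=y]-\bar e(x,y)\big|\le C\eta\, e^{-|x-y|}.
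$$

*(iii) There are events $G_a$, determined by $(S_a,\zeta_a)$, with $\mathbb P(G_a\mid S_a)\ge1-\alpha$. The pair $(a,b)$ is matched on $G_a\cap G'_b\cap\{|S_a-S'_b|\le1\}$.*

*Proof.* Let $\omega_a=\sup_s|\widetilde B_a(s)|$, and let $\nu_a$ be $\sqrt m$ times the norm of the block average of $\xi_t$. Both have Gaussian tails.

Compare $\bar H_k$ with the sub-block average of $(\psi(F_t)^\gamma)_\gamma$. Also compare $\bar V_k$, less the treatment effect, with the sub-block average of $f(F_t)$. Let $\delta Q_a$ be the largest of these discrepancies in block $a$. Given $B$, each is $O(\eta)$ plus an average of $m/J$ independent centered variables with bounded fourth moments. Hence $\mathbb E[Q_a^4\mid B]\le C$.

(i) We have $|\bar Z-\psi(\Psi(hS_a))|\le Ch(1+\omega_a+\nu_a)$. The map $\Psi$ is bi-Lipschitz on the ball of radius $R$. By (S.2), $e_{ab}\ne0$ therefore forces

$$
|S_a-S'_b|\le C(1+\omega_a+\nu_a+\omega'_b+\nu'_b).
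$$

Apply (S.3) at $x_0=\Psi(hS_a)$ and use the constraints in Algorithm 1. For a matched pair this gives

$$
|\Delta_{ab}-\tau|\le C\delta\big(1+Q_a+Q'_b+(|S_a-S'_b|+\omega_a+\omega'_b)^\beta\big).
$$

The two displays prove (i) with $\Xi_a=C(1+Q_a)e^{C(\omega_a+\nu_a)}$.

(ii) Let $\bar e$ be the conditional mean computed with all $\mu_t=0$. After $\tau$ is subtracted, the law of a block's data given its starting point is then the same for every block on either side. Exchanging the two blocks exchanges the minimum-norm weights and reverses the sign of $e_{ab}$. Thus $\bar e$ is antisymmetric, and (i) bounds it.

Restoring the $\mu_t$ shifts the Gaussian noise. The likelihood ratio $\mathcal L$ for the two blocks satisfies $\mathbb E(\mathcal L-1)^2\le e^{Cm\eta^2}-1$. If $h_0=T^{-1/(2\beta+2)}$, then $m\eta^2\le m\delta^2\le C$. By Cauchy–Schwarz, the conditional mean changes by at most

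$$
C\delta\sqrt m\,\eta\, e^{-|x-y|}\le C\eta\, e^{-|x-y|}.
$$

Otherwise $\delta\asymp\eta$, and (i) already gives this bound.

(iii) Let $\pi(x)=(x^\gamma)_{|\gamma|\le q}$ on $\mathbb R^K$. The matrix $\int_0^1\pi(\widetilde B_a(s))\pi(\widetilde B_a(s))^\top ds$ is almost surely positive definite. Indeed, Brownian positions at distinct positive times have a joint density, so their Vandermonde determinant is almost surely nonzero.

Let $\bar\pi_k$ be the average of $\pi(\widetilde B_a)$ over the sampling times of sub-block $k$. By uniform continuity, $J^{-1}\sum_k\bar\pi_k\bar\pi_k^\top$ converges to that matrix as $J\to\infty$, uniformly in $m$. Choose $J$ and then $C_1$ so that, with conditional probability at least $1-\alpha$, its least eigenvalue is at least $1/C_1$ and $\omega_a+\nu_a+Q_a\le C_1$. Call this event $G_a$.

On $G_a$, every $|x|\le1$ admits bounded weights with $\sum_kw_k\bar\pi_k=\pi(x)$. Use $x=0$ for block $a$ and $x=S_a-S'_b$ for block $b$. Both weightings reproduce the value at $hS_a$ of every degree-$q$ polynomial in $B$. Each $(\psi\circ\Psi)^\gamma$ has bounded $C^\beta$ norm, so the two weighted averages of $\bar H$ differ by at most $C\delta$. Also $|\bar Z-\bar Z'|\le Ch$. These constants do not involve $A$, so the pair is matched for large $A$. ∎

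**Lemma 3 (Number of Matches).** *For large $L$, there are at least $c\mathcal N(L)$ matched pairs with probability at least $1-3\alpha$.*

*Proof.* For $K\ge5$, use the pair $(1,1)$ and Lemma 2(iii). Now suppose $K\le4$, and write $n=4^j$. Let $U_j$ count the pairs in $\mathcal I_j^2$ with $|S_a-S'_b|\le1$. Let $U_j^*$ count those that also satisfy $G_a\cap G'_b$. Gaussian density bounds give

$$
\mathbb E[U_j\mid\mathcal F_{j-1}]\le Cn^{2-K/2},\qquad
\mathbb E[U_j^2\mid\mathcal F_{j-1}]\le Cn^{2-K/2}\mathcal N(n). \tag{S.5}
$$

For the second bound, two close pairs $(a,b)$ and $(\tilde a,\tilde b)$ require $|(S_{\tilde a}-S_a)-(S'_{\tilde b}-S'_b)|\le2$. This has probability at most $C(1+|a-\tilde a|+|b-\tilde b|)^{-K/2}$ and involves only increments inside the window. The difference of the walks at the start of the window is independent of those increments, and its conditional density is at most $Cn^{-K/2}$.

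For $i<j$, the Gaussian lower bound gives

$$
\mathbb E[U_j^*\mid\mathcal F_i]\ge cn^{2-K/2}\qquad\text{on }\{|S_{4^i+1}-S'_{4^i+1}|\le2^j\}. \tag{S.6}
$$

Fix positive integers $k,s$, and form groups of windows indexed by $l=0,\dots,k-1$. For $K\le3$, take $\{j_*-ls\}$. For $K=4$, take $\{j:4^{-l}j_*/2<j\le4^{-l}j_*\}$. For large $L$, the groups lie above $s$ and are at least $s$ apart.

For a group with least index $j_0$, condition on $\mathcal F_{j_0-s}$. The event in (S.6), with $i=j_0-s$ and $j=j_0$, fails with probability at most $2K4^{-s}$. On that event, (S.5), (S.6) and the Paley–Zygmund inequality show that

$$
\sum_{j\text{ in the group}}U_j^*\ge c_1\sum_{j\text{ in the group}}4^{j(2-K/2)}
$$

with conditional probability at least $c_1$, where $c_1>0$ does not depend on $k,s$. For $K=4$, this uses that the diagonal second moments are $O(j)$ and the cross moments are $O(1)$.

By successive conditioning, all groups fail with probability at most $(1-c_1)^k+2Kk4^{-s}$. Choose $k$, then $s$, to make this at most $\alpha$. Any successful group supplies $c\mathcal N(L)$ matches. ∎

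**Lemma 4 (Cancellation).** *Let $j\ge1$ and $n=4^j$. Then $E_j=E_j^\circ+E_j^\dagger$, with both terms $\mathcal F_j$-measurable, and*

$$
\mathbb E(E_j^\circ)^2\le C\delta^2n^{2-K/2}\Gamma(n),\qquad
|\mathbb E[E_j^\circ\mid\mathcal F_{j-1}]|\le C\delta n^{(3-K)/2},\qquad
\mathbb E|E_j^\dagger|\le C\eta n^{2-K/2}.
$$

*Proof.* Condition on $\mathcal F_{j-1}$. All sums run over $\mathcal I_j$. Integrating out the increments between two blocks gives

$$
\mathbb E\big[\Xi'_b\Xi'_{\tilde b}\,e^{-|S'_b-S'_{\tilde b}|/4}\big]\le C(1+|b-\tilde b|)^{-K/2}.
$$

Expanding the square, we deduce

$$
\mathbb E\int\Big(\sum_b\Xi'_b\,e^{-|x-S'_b|/2}\Big)^2dx\le Cn\Gamma(n). \tag{S.7}
$$

The same bound holds on the post-treatment side.

*Step 1: Martingale terms.* Let $e^{(1)}_{ab}$ be $e_{ab}$ with $\zeta_a$ integrated out, and let $e^{(2)}_{ab}$ have both $\zeta_a$ and $\zeta'_b$ integrated out. Set

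$$
E_j^\dagger=\sum_{a,b}\big(e^{(2)}_{ab}-\bar e(S_a,S'_b)\big).
$$

Its bound follows from Lemma 2(ii), since $S_a$ has density at most $Cn^{-K/2}$.

Given the pre-treatment side, the sums $\sum_b(e_{ab}-e^{(1)}_{ab})$ are martingale differences in $a$. By Lemma 2(i), the density bound and (S.7), their total has second moment at most

$$
\sum_a\mathbb E\Big(\sum_be_{ab}\Big)^2\le C\delta^2n^{2-K/2}\Gamma(n).
$$

The sums $\sum_a(e^{(1)}_{ab}-e^{(2)}_{ab})$ are martingale differences in $b$ and obey the same bound. Both totals have mean zero. It remains to treat $\sum_{a,b}\bar e(S_a,S'_b)$.

*Step 2: Using antisymmetry.* Let $p$ be the uniform density on the unit ball, and define

$$
k_2(x,y)=\int\bar e(z,y)\,p\Big(x-\frac{y+z}2\Big)dz,\qquad k_1=\bar e-k_2 .
$$

Both functions are bounded in absolute value by $C\delta e^{-|x-y|}$. By construction $\int k_1(x,y)\,dx=0$, and by antisymmetry $\int k_2(x,y)\,dy=0$. It suffices to treat $k_1$, since $k_2$ is handled by exchanging the sides.

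The density of $S_a$ has gradient bounded by $Cn^{-(K+1)/2}$. Subtracting its value at $y$ gives $|\mathbb Ek_1(S_a,y)|\le C\delta n^{-(K+1)/2}$. Summing over pairs proves the bound on the conditional mean.

*Step 3: The second moment.* Fix the pre-treatment side and put $\chi(x)=\sum_bk_1(x,S'_b)$. The law of the walk at the start of the window is at most $Cn^{-K/2}$ times Lebesgue measure, which is invariant for the walk. Plancherel's identity therefore gives

$$
\begin{aligned}
\mathbb E\Big(\sum_a\chi(S_a)\Big)^2
&\le Cn^{-K/2}\sum_{a,\tilde a}\int|\widehat\chi(\theta)|^2e^{-|a-\tilde a||\theta|^2/2}\,d\theta\\
&\le Cn^{1-K/2}\int|\widehat\chi(\theta)|^2(1+|\theta|^{-2})\,d\theta .
\end{aligned}
$$

Let $\varphi$ be the standard Gaussian density. Since $k_1(\cdot,y)$ integrates to zero, $k_1(\cdot,y)*\varphi=\operatorname{div}v_y$, where

$$
v_y(x)=-\int_0^1\!\!\int k_1(z,y)\,(z-y)\,\varphi\big(x-y-s(z-y)\big)\,dz\,ds .
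$$

This field satisfies $|v_y(x)|\le C\delta e^{-|x-y|/2}$. Use this representation for $|\theta|\le1$, and Plancherel's identity directly for $|\theta|>1$. We obtain

$$
\int|\widehat\chi|^2(1+|\theta|^{-2})\,d\theta
\le C\|\chi\|_2^2+C\Big\|\sum_bv_{S'_b}\Big\|_2^2
\le C\delta^2\int\Big(\sum_be^{-|x-S'_b|/2}\Big)^2dx .
$$

Averaging over the pre-treatment side and applying (S.7) completes the proof. ∎

**Lemma 5 (Shifting a Prior).** *Let $\vartheta$ have finitely many independent coordinates with density $\cos^2(\pi x/2)$ on $[-1,1]$, independent of $(B,X,\varepsilon)$. Suppose that for each $|\tau|\le1$ it generates a parameter in $\Theta$, with outcome vector*

$$
y_0+\tau W+\Phi\vartheta+\varepsilon .
$$

*Here $y_0$ and $\Phi$ are functions of $(B,X)$, and $W$ is the treatment indicator. Suppose some $s=s(B,X)$ satisfies $|s|^2+|W-\Phi s|^2\le\mathcal E$ with probability at least $3/4$, where $\mathcal E\ge1$. Then every estimator, even one that observes $B$, satisfies*

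$$
\sup_\Theta\mathbb P\big(|\widetilde\tau-\tau|\ge\mathcal E^{-1/2}/24\big)\ge\tfrac14 .
$$

*Proof.* The square root of the prior density has a derivative of squared $L^2$ norm $\pi^2/4$. By subadditivity of squared Hellinger distance over products, the laws of $\vartheta$ and $\vartheta+v$ are within $2|v|$ in total variation. Write

$$
\tau_1W+\Phi\vartheta=\Phi(\vartheta+\tau_1s)+\tau_1(W-\Phi s).
$$

Given $(B,X)$, the mixture laws under $\tau=0$ and $\tau=\tau_1$ are thus within $\tau_1(2|s|+|W-\Phi s|)$ in total variation. For $\tau_1=\mathcal E^{-1/2}/12$, the joint laws of $(B,X,Y)$ are within $1/4+1/4=1/2$.

By Le Cam's two-point inequality, the error is at least $\tau_1/2$ with probability at least $1/4$ under one of the mixtures. The same holds for some deterministic parameter in its support. ∎
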